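# VOLTERRA INTEGRODIFFERENTIAL EVOLUTION INCLUSIONS WITHOUT COMPACT EMBEDDING: A CRITERION ON THE KERNEL

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inclusion $\dot x+A(t,x)\in\int_0^tk(t-s)F(s,x(s))\,ds$ in a Gelfand triple $X\hookrightarrow H\hookrightarrow X^*$ whose embeddings need not be compact. The operator $A$ is monotone and hemicontinuous, with coercivity of order $p\ge2$ and growth of order $p-1$. The kernel is operator valued with integrable norm, and $F$ grows at most like $|x|^{p-1}$. We prove that solutions exist if $\int_0^tk(s)\,ds$ is compact from $H$ into $X^*$ for all small $t$. This holds for convex valued $F$ with strongly-weakly closed graph, and for closed valued, lower semicontinuous $F$. The solution sets of all the convex problems are nonempty and compact exactly when these operators are compact for every $t$. We then impose an additional continuity condition on $A$, satisfied by linear operators and by the $p$-Laplacian, and show that compactness for small $t$ is necessary for existence: if it fails, some bounded continuous single valued $F$ admits no solution, even locally. Two parabolic examples conclude the paper.

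## List of symbols

| Symbol | Meaning |
|---|---|
| $K(t)$ | the integrated kernel $\int_0^tk(s)\,ds$ |
| $\Lambda$ | the integral over $T$ of the operator norm of $k$ |
| $x_u$ | the solution of $\dot x+A(t,x)=u$, $x(0)=x_0$ |
| $\Gamma(h)$ | the solution $x_u$ with $u=k*h$ |
| $\operatorname{mes}$ | Lebesgue measure |
| $\xi^+$ | $\max\{\xi,0\}$ |

## 1. Introduction

This paper asks for which kernels a Volterra integrodifferential evolution inclusion, driven by a time dependent monotone operator, is solvable for every admissible multivalued perturbation. Papageorgiou [11, theorems 3.1–3.3] proved existence for convex and for nonconvex perturbations, and weak compactness of the solution set in the convex case. He assumed that $X\hookrightarrow H$ is compact, that the kernel is bounded, and that the perturbation grows at most like $|x|^{2(p-1)/p}$. We replace compactness of the embedding by the condition that

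$$K(t)=\int_0^tk(s)\,ds\quad\text{is compact from }H\text{ into }X^*\text{ for all small }t.$$

We also admit integrable kernels and the growth exponent $p-1$, which cannot be raised. Our main point is that the condition on $K$ is **necessary and sufficient** for each fixed initial state and each fixed operator satisfying the additional continuity hypothesis $H(A)_1$ of section 4. Within that class, solvability for all perturbations does not depend on the operator. The condition can hold although neither the embedding, nor $k(t):H\to X^*$, nor $K(t):H\to H$ is compact.

The other existence results for problems with memory that we know give sufficient conditions. Eikmeier-Emmrich [5] retain the compact embedding and the growth exponent of [11], and Bahuguna-Srivastava [1] use a compact semigroup. Papageorgiou [12], Pérez-Aros, Torres-Valdebenito and Vilches [13] and Jourani-Narváez-Vilches [9] place compactness or monotonicity conditions on the other data. Jourani and Torres-Valdebenito [10] avoid compactness, but need a one-sided Lipschitz perturbation and a Lipschitz memory term. These works treat differently structured equations, and our theorems do not contain theirs. On the negative side, Godunov [6] showed that Peano's theorem fails in every infinite dimensional Banach space; see also Hájek-Johanis [8]. We know of no earlier converse of this kind for a prescribed nonlinear operator and a prescribed operator valued kernel.

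Section 2 collects notation and standard tools. Section 3 contains the two existence theorems and the characterization of compactness of the solution sets. The fixed point scheme there is that of [11], while the compactness comes from a stability estimate in terms of the primitive of the forcing. Continuity properties of that type go back to Schechter [14] and Gutman [7]. In section 4 we prove necessity. From Godunov we take the idea of acting on time intervals which accumulate at the initial instant, and we use Ramsey's theorem in the manner of Brunel-Sucheston [3]. Section 5 contains the examples.

## 2. Preliminaries

Let $T=[0,r]$, $p\ge2$ and $1/p+1/q=1$. Let $H$ be a real separable Hilbert space, and $X$ a separable reflexive Banach space embedded continuously and densely in $H$. **No embedding is assumed compact.** The norms of $X,H,X^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$. The duality pairing $\langle\cdot,\cdot\rangle$ is compatible with the inner product $(\cdot,\cdot)$ of $H$. Fix $\beta>0$ with $|\cdot|\le\beta\|\cdot\|$ and $\|\cdot\|_*\le\beta|\cdot|$.

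The space $W_{pq}(T)=\{x\in L^p(X):\dot x\in L^q(X^*)\}$ is reflexive and embeds continuously in $C(T,H)$, whose norm is $\|\cdot\|_\infty$. For $x\in W_{pq}(T)$ the function $|x(\cdot)|^2$ is absolutely continuous, with derivative $2\langle\dot x,x\rangle$ (see [16, proposition 23.23]). We write $(k*h)(t)=\int_0^tk(t-s)h(s)\,ds$, so that $1*h$ is the primitive of $h$.

By $P_f(H)$ and $P_{fc}(H)$ we denote the nonempty closed, and the nonempty closed convex, subsets of $H$. For $B\subseteq H$ put $|B|=\sup_{y\in B}|y|$. Graph measurability refers to the product of the Lebesgue $\sigma$-field of $T$ with the Borel $\sigma$-fields of the other factors. The set of $L^q$-selectors of a multifunction $G$ is $S^q_G$.

We will use the following results.

* **Aumann** (see [15]). A graph measurable multifunction from $T$ into $H$ with nonempty values has a measurable selector.
* **Bressan-Colombo** [2]. Let $J$ be a compact interval. A lower semicontinuous (l.s.c.) multifunction from a separable metric space into $L^1(J,H)$, with nonempty closed decomposable values, has a continuous selector. A set is decomposable if with $g,h$ it contains $1_Eg+1_{J\setminus E}h$ for all measurable $E$.
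* **Kakutani-Ky Fan.** A multifunction from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.
* **Ramsey.** If the $n$-element subsets of an infinite set are divided into finitely many classes, then some infinite subset has all its $n$-element subsets in one class.

For the facts on Bochner spaces and weak compactness in $L^1$ we refer to [4].

## 3. Existence theorems

Fix $x_0\in H$. The problem is

$$\left\{\begin{array}{l}\dot x(t)+A(t,x(t))\in\displaystyle\int_0^tk(t-s)F(s,x(s))\,ds\quad\text{a.e. on }T,\\ x(0)=x_0.\end{array}\right.\tag{$*$}$$

As in [11], a solution is a function $x\in W_{pq}(T)$ with $x(0)=x_0$ and $\dot x+A(\cdot,x)=k*h$ for some $h\in S^q_{F(\cdot,x(\cdot))}$. Solutions on a subinterval $[0,t_*]$ are defined in the same way. Our hypotheses are the following.

**$H(A)$:** $A:T\times X\to X^*$ satisfies

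1. $t\mapsto A(t,x)$ is measurable;
2. $x\mapsto A(t,x)$ is hemicontinuous and monotone;
3. $\|A(t,x)\|_*\le c(1+\|x\|^{p-1})$ a.e., with $c>0$;
4. $\langle A(t,x),x\rangle\ge c_1\|x\|^p$ a.e., with $c_1>0$.

**$H(F)$:** $F:T\times H\to P_{fc}(H)$ satisfies

1. $F$ is graph measurable;
2. the graph of $F(t,\cdot)$ is sequentially closed in $H\times H_w$, where $H_w$ is $H$ with its weak topology;
3. $|F(t,x)|\le a(t)+b|x|^{p-1}$ a.e., with $a\in L^q_+$ and $b>0$.

**$H(k)$:** $k:T\to\mathcal L(H)$, the map $t\mapsto k(t)e$ is measurable for each $e\in H$, and $\Lambda=\int_0^r\|k(t)\|_{\mathcal L(H)}\,dt<\infty$.

Put $K(t)e=\int_0^tk(s)e\,ds$. The function $K$ is continuous in the operator norm.

**$H(K)$:** there is $\tau\in(0,r]$ such that $K(t):H\to X^*$ is compact for every $t\in[0,\tau]$.

If $X\hookrightarrow H$ is compact, so is $H\hookrightarrow X^*$, and then $H(K)$ holds with $\tau=r$. Also $2/q\le p-1$. Thus the hypotheses of [11, theorem 3.1] imply ours.

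Under $H(A)$, for each $u\in L^q(H)$ the problem $\dot x+A(t,x)=u$, $x(0)=x_0$, has a unique solution $x_u\in W_{pq}(T)$; see [16, theorem 30.A], which requires no compactness. For $z=x_u-x_{u'}$ we have

$$\frac12\frac d{dt}|z|^2+\langle A(t,x_u)-A(t,x_{u'}),z\rangle=(u-u',z),\tag{3.1}$$

and hence $|z(t)|\le\int_0^t|u-u'|$. For $h\in L^q(H)$, Young's inequality gives $k*h\in L^q(H)$, and we set $\Gamma(h)=x_{k*h}$. Then

$$|\Gamma(h)(t)-\Gamma(g)(t)|\le\Lambda\int_0^t|h-g|\,ds.\tag{3.2}$$

In particular $\Gamma(h)(t)$ depends only on the values of $h$ up to time $t$. Fubini's theorem gives

$$1*(k*h)=K*h=k*(1*h).\tag{3.3}$$

For $\mu\in L^q_+$ let $U_\mu=\{u\in L^q(H):|u(t)|\le\mu(t)\text{ a.e.}\}$.

**LEMMA 3.1.** *If hypothesis $H(A)$ holds, then*

(a) *the set $\{x_u:u\in U_\mu\}$ is bounded in $W_{pq}(T)$ and equicontinuous in $C(T,H)$;*

(b) *there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that*

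$$\|x_u-x_{u'}\|_\infty\le\omega\Big(\sup_{t\in T}\Big\|\int_0^t(u-u')\,ds\Big\|_*\Big)\qquad(u,u'\in U_\mu).$$

*Proof.* (a) Let $x=x_u$. From $\frac12\frac d{dt}|x|^2+c_1\|x\|^p\le\mu|x|$ we obtain $\|x\|_\infty\le R$ and $\int_0^r\|x\|^p\le R$, with $R$ independent of $u$. The equation and $H(A)(3)$ then bound $\dot x$ in $L^q(X^*)$.

By $H(A)(3),(4)$ and Young's inequality, $-2\langle A(t,y),y-v\rangle\le C(1+\|v\|^p)$ for $y,v\in X$. Hence for $s\le t$ and $v\in X$,

$$|x(t)-v|^2\le|x(s)-v|^2+C(t-s)(1+\|v\|^p)+2(R+|v|)\int_s^t\mu.\tag{3.4}$$

Taking $s=0$ and $v$ close to $x_0$ in $H$ gives equicontinuity at $0$.

Now let $0<\delta<t_0\le r$ and $N\in\mathbb N$. On one of the intervals $[t_0-2^{1-l}\delta,\,t_0-2^{-l}\delta]$, $1\le l\le N$, the integral of $\|x\|^p$ is at most $R/N$. That interval contains a point $s$ with $x(s)\in X$ and $2^{-l}\delta\|x(s)\|^p\le R/N$. If $t\in T$ and $|t-t_0|\le2^{-N}\delta$, then $0\le t-s\le3\cdot2^{-l}\delta$. So (3.4) with $v=x(s)$ yields

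$$|x(t)-x(s)|^2\le2C\delta+\frac{3CR}N+4R\int_{T\cap[t_0-\delta,t_0+\delta]}\mu.$$

The right side is independent of $u$, and is small when $\delta$ is small and $N$ is large. Since the estimate applies also to $t=t_0$, we have equicontinuity at $t_0$.

(b) Let $z=x_u-x_{u'}$ and let $d$ be the supremum in the statement. Divide $T$ into $N$ intervals $J_i$ of equal length. By (a), the oscillation of $z$ in $H$ on each $J_i$ is at most $o_N$, where $o_N\to0$ independently of $u,u'$. Choose $s_i\in J_i$ with $z(s_i)\in X$ and $\|z(s_i)\|\le(N/r)\int_{J_i}\|z\|$. Using (3.1), and replacing $z$ by $z(s_i)$ on $J_i$, we get

$$\frac12|z(t)|^2\le\int_0^t(u-u',z)\,ds\le2\|\mu\|_1o_N+\frac{2Nd}r\|z\|_{L^1(X)}.$$

The last norm is bounded by (a). It remains to choose first $N$ large and then $d$ small. Q.E.D.

**LEMMA 3.2.** *Let $H(A)$, $H(k)$, $H(K)$ hold, and let $J=[s_0,s_1]\subseteq T$ have length at most $\tau$. Suppose that $h_n\to h$ weakly in $L^q(H)$, that $|h_n|\le\hat a\in L^q_+$, and that $h_n=h$ outside $J$. Then $\Gamma(h_n)\to\Gamma(h)$ in $C([0,s_1],H)$.*

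*Proof.* Let $\Pi_m$ be finite rank orthogonal projections converging strongly to the identity of $H$. The set $\{K(s):s\le\tau\}$ is norm compact and consists of compact operators into $X^*$. Therefore

$$\varepsilon_m=\sup_{s\le\tau}\|K(s)(I-\Pi_m)\|_{\mathcal L(H,X^*)}\to0.$$

Put $g_n=h_n-h$. By (3.3), for $t\le s_1$,

$$\Big\|\int_0^tk*g_n\Big\|_*\le2\varepsilon_m\|\hat a\|_1+\beta\Lambda\|1*\Pi_mg_n\|_\infty.$$

For fixed $m$ the functions $1*\Pi_mg_n$ are equicontinuous and tend to zero pointwise, hence uniformly. So the left side tends to zero uniformly on $[0,s_1]$. Apply lemma 3.1(b) on that interval, with $\mu=\|k(\cdot)\|_{\mathcal L(H)}*\hat a$. Q.E.D.

**THEOREM 3.1.** *If hypotheses $H(A)$, $H(F)$, $H(k)$ and $H(K)$ hold, then $(*)$ has a solution on $T$.*

*Proof.* We begin with an a priori bound. Suppose that $x=\Gamma(h)$ and $|h|\le a+b|x|^{p-1}$ a.e. Put $c_2=c_1\beta^{-p}$ and choose $\gamma>0$ so large that

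$$b\int_0^re^{-\gamma s}\|k(s)\|_{\mathcal L(H)}\,ds\le c_2.$$

The function $y_\varepsilon=(|x|^2+\varepsilon)^{1/2}$ satisfies $\dot y_\varepsilon+c_2|x|^p/y_\varepsilon\le|k*h|$. Multiply by $e^{-\gamma t}$, integrate, and let $\varepsilon\to0$. This gives

$$\begin{aligned}e^{-\gamma t}|x(t)|+c_2\int_0^te^{-\gamma s}|x|^{p-1}ds&\le|x_0|+\int_0^te^{-\gamma s}|k*h|\,ds\\&\le|x_0|+\Lambda\|a\|_1+c_2\int_0^te^{-\gamma s}|x|^{p-1}ds.\end{aligned}$$

Hence

$$\|x\|_\infty\le M_1:=e^{\gamma r}(1+|x_0|+\Lambda\|a\|_1).\tag{3.5}$$

Let $\hat F(t,\cdot)$ be the composition of $F(t,\cdot)$ with the radial retraction of $H$ onto the ball of radius $M_1$. Then $\hat F$ satisfies $H(F)$ with the same $a,b$, and $|\hat F(t,x)|\le\hat a(t):=a(t)+bM_1^{p-1}$. By (3.5), the problems with $F$ and with $\hat F$ have the same solutions.

Next we record a closure property, valid on any compact interval $J\subseteq T$:

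$$x_n\to x\text{ in }C(J,H),\quad g_n\in S^q_{\hat F(\cdot,x_n(\cdot))},\quad g_n\to g\text{ weakly in }L^q(J,H)\ \Longrightarrow\ g\in S^q_{\hat F(\cdot,x(\cdot))}.\tag{3.6}$$

Indeed, by Mazur's lemma, suitable convex combinations of the tails of $(g_n)$ converge to $g$ a.e. Thus for a.e. $t$ and all $e\in H$,

$$(g(t),e)\le\limsup_n(g_n(t),e)\le\sup\{(y,e):y\in\hat F(t,x(t))\}.$$

The second inequality follows from $H(F)(2)$ and the boundedness of $(g_n(t))$. Since the values of $\hat F$ are closed and convex, (3.6) follows.

Divide $T$ into finitely many intervals of length at most $\tau$. We construct the selector on these intervals successively. Let $J=[s_0,s_1]$ be one of them. Suppose that $h_0$ vanishes after $s_0$ and satisfies $h_0(t)\in\hat F(t,\Gamma(h_0)(t))$ a.e. on $[0,s_0]$. For the first interval take $h_0=0$. The set

$$V=\{g\in L^q(J,H):|g|\le\hat a\text{ a.e.}\}$$

is convex, and is compact and metrizable in the weak topology. Extend its elements by zero and put $\Sigma(g)=\Gamma(h_0+g)|_J$. By lemma 3.2, $\Sigma$ is continuous from $V$ with the weak topology into $C(J,H)$.

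The multifunction $g\mapsto S^q_{\hat F(\cdot,\Sigma(g)(\cdot))}$ maps $V$ into itself. Its values are convex, they are nonempty by Aumann's theorem, and its graph is closed by (3.6). So it has a fixed point $g$. By (3.2), adding $g$ to $h_0$ does not change the trajectory before $s_0$. Therefore $h=h_0+g$ satisfies $h(t)\in\hat F(t,\Gamma(h)(t))$ a.e. on $[0,s_1]$. After finitely many steps we reach $r$. Q.E.D.

Compactness of the solution sets requires the condition on the whole of $T$.

**THEOREM 3.2.** *If hypotheses $H(A)$ and $H(k)$ hold, then the following are equivalent:*

(a) *$K(t):H\to X^*$ is compact for every $t\in T$;*

(b) *for every $F$ satisfying $H(F)$, the solution set of $(*)$ is nonempty and compact in $C(T,H)$.*

*In that case the solution sets are also weakly compact in $W_{pq}(T)$.*

*Proof.* Assume (a). Solutions exist by theorem 3.1. Let $x_n=\Gamma(h_n)$ be solutions, with selectors $h_n$. By (3.5) we have $|h_n|\le\hat a$, so a subsequence of $(h_n)$ converges weakly to some $h$. Lemma 3.2 with $J=T$ gives $x_n\to\Gamma(h)$ in $C(T,H)$ along this subsequence, and $\Gamma(h)$ is a solution by (3.6). By lemma 3.1(a) and reflexivity, the convergence is also weak in $W_{pq}(T)$. This proves (b) and the last assertion.

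Assume (b). Let $e_n\to0$ weakly in $H$, with $|e_n|\le1$. Take for $F$ the constant closed ball of radius $M$ about $0$. The functions $x_n=x_{u_n}$ with $u_n(t)=MK(t)e_n$ are solutions. For each $t$, the sequence $(u_n(t))$ is weakly null and $(x_n(t))$ is relatively compact in $H$. Thus $\int_0^r|(u_n,x_n)|\,dt\to0$ by dominated convergence, and the energy inequality gives

$$\limsup_n\|x_n\|_\infty\le|x_0|,\qquad\limsup_n\int_0^r\|x_n\|^p\,dt\le\frac{|x_0|^2}{2c_1}.$$

Put $K_1(t)=\int_0^tK(s)\,ds$. Since

$$MK_1(t)e_n=x_n(t)-x_0+\int_0^tA(s,x_n(s))\,ds,$$

the number $M\limsup_n\|K_1(t)e_n\|_*$ has a bound independent of $M$. So $K_1(t)e_n\to0$ in $X^*$, which shows that $K_1(t):H\to X^*$ is compact. Finally $K(t)$ is a norm limit of difference quotients of $K_1$, so it is compact too. Q.E.D.

For nonconvex perturbations we use the following hypothesis.

**$H(F)_1$:** $F:T\times H\to P_f(H)$ is graph measurable, $F(t,\cdot)$ is l.s.c., and $H(F)(3)$ holds.

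**THEOREM 3.3.** *If hypotheses $H(A)$, $H(F)_1$, $H(k)$ and $H(K)$ hold, then $(*)$ has a solution on $T$.*

*Proof.* Define $\hat F,J,V,\Sigma$ as in the proof of theorem 3.1. Now $\hat F$ satisfies $H(F)_1$, and only the fixed point step has to be changed.

For $x\in C(J,H)$ let $R(x)=S^1_{\hat F(\cdot,x(\cdot))}\subseteq V$. This set is nonempty, decomposable and closed in $L^1(J,H)$. Suppose that $x_n\to x$ and $g\in R(x)$. By lower semicontinuity, $d_n(t)=d(g(t),\hat F(t,x_n(t)))\to0$ a.e., and $d_n\le2\hat a$. Aumann's theorem gives $g_n\in R(x_n)$ with $|g_n-g|\le d_n+1/n$. So $g_n\to g$ in $L^1(J,H)$, and $R$ is l.s.c.

Let $\sigma$ be a continuous selector of $R$, given by the Bressan-Colombo theorem. On $V$, convergence in $L^1$ implies convergence in $L^q$, by domination. Hence $\sigma\circ\Sigma:V\to V$ is weakly continuous and has a fixed point. The proof now ends as before. Q.E.D.

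*Remark.* The exponent $p-1$ cannot be replaced by any $\gamma>p-1$. Take $X=H=\mathbb R$, $A(x)=|x|^{p-2}x$, $k=1$ and $x_0=0$. Let $\xi\ge0$ be smooth on $[0,r)$, zero near $0$, and equal to $(r-t)^{-\alpha}$ near $r$. For large $\alpha$, the function $h=(\dot\xi+\xi^{p-1})'$ satisfies $|h|\le C(1+\xi^\gamma)$. Then $f(t,x)=h(t)(1+|x|^\gamma)/(1+\xi(t)^\gamma)$ is locally Lipschitz in $x$ and bounded by $C(1+|x|^\gamma)$. By uniqueness, a solution on $T$ with $F=\{f\}$ would equal the unbounded function $\xi$ on $[0,r)$, which is impossible.

## 4. Necessity of the condition on the kernel

In this section we need slightly more from the operator.

**$H(A)_1$:** $H(A)$ holds, and for a.e. $t$ the following is true. If $(x_n),(y_n)$ are bounded in $X$, $|x_n-y_n|\to0$ and $\langle A(t,x_n)-A(t,y_n),x_n-y_n\rangle\to0$, then $\|A(t,x_n)-A(t,y_n)\|_*\to0$.

*Remark.* The added condition holds if $A=A(t,\cdot)$ is uniformly continuous on bounded sets and one of the following is true: $A$ is uniformly monotone; $X=H$; $A$ is the derivative of a convex function. The first two cases are immediate. In the third, adding the subgradient inequalities for the points $x,\ y+\delta v,\ y$ gives

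$$\delta\langle Ax-A(y+\delta v),v\rangle\le\langle Ax-Ay,x-y\rangle,$$

and it suffices to let $v$ range over the unit ball and take $\delta>0$ small. In particular $H(A)_1$ covers all linear operators satisfying $H(A)$, and the $p$-Laplacian. We leave open whether the added condition can be omitted in theorem 4.2 below.

**THEOREM 4.1.** *If hypotheses $H(A)_1$ and $H(k)$ hold and $H(K)$ fails, then for every $x_0\in H$ there is a continuous map $f:T\times H\to H$, with $|f|\le1$, such that $(*)$ with $F=\{f\}$ has no solution on any interval $[0,t_*]$, $t_*>0$.*

The hypotheses of this theorem are in force until the end of its proof. We will force the equation in numbered orthonormal directions, on intervals which accumulate at $0$. Four lemmas produce functions of the current state that detect which directions have been used earlier. With these we define a feedback under which any solution would generate an infinite sequence of nonnegative numbers, each exceeding the next by more than $1$.

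The first lemma says that where two trajectories become indistinguishable, so do their forcings.

**LEMMA 4.1.** *Let $u_n,u_n'\in U_\mu$, $z_n=x_{u_n}-x_{u_n'}$, and $v_n\in X$ with $\|v_n\|\le1$. Suppose that $|z_n(\cdot)|\to\zeta$ uniformly on $T$, and that $(u_n(\cdot)-u_n'(\cdot),v_n)\to\phi$ weakly in $L^1(T)$. Then $\phi=0$ a.e. on $Z=\{\zeta=0\}$.*

*Proof.* Put $a_n(t)=A(t,x_{u_n}(t))-A(t,x_{u_n'}(t))$ and $D_n=\langle a_n,z_n\rangle\ge0$. The function $\min\{|z_n|^2,\varepsilon^2\}$ is absolutely continuous, nonnegative and zero at $0$. Its derivative is $1_{\{|z_n|<\varepsilon\}}\frac d{dt}|z_n|^2$ a.e. So integrating (3.1) over $\{|z_n|<\varepsilon\}$ gives

$$\int_{\{|z_n|<\varepsilon\}}D_n\,dt\le2\varepsilon\|\mu\|_1.$$

For large $n$ the domain of integration contains $Z$. Hence $\int_ZD_n\to0$, and we may assume that $D_n\to0$ a.e. on $Z$.

Let $B_{n,R}=\{t:\|x_{u_n}(t)\|+\|x_{u_n'}(t)\|\le R\}$. By $H(A)_1$, for each $R$ we have $1_{B_{n,R}}\|a_n\|_*\to0$ a.e. on $Z$. By lemma 3.1(a), $\operatorname{mes}(T\setminus B_{n,R})\le C/R$. Thus $\|a_n\|_*\to0$ in measure on $Z$. Since this sequence is bounded in $L^q$ and $q>1$, it tends to zero in $L^1(Z)$. We may therefore assume that $\langle a_n,v_n\rangle\to\chi$ weakly in $L^q(T)$, where $\chi=0$ a.e. on $Z$. The equations give

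$$(z_n(t),v_n)=\int_0^t\big[(u_n-u_n',v_n)-\langle a_n,v_n\rangle\big]\,ds\longrightarrow\int_0^t(\phi-\chi)\,ds.$$

The limit is absolutely continuous and vanishes on $Z$. Its derivative therefore vanishes a.e. on $Z$. Q.E.D.

For each odd $j\ge1$ we call the three ordered pairs

$$(j+2,\,j+1),\qquad(j+2,\,j),\qquad(j+1,\,j)\tag{4.1}$$

*links*. A link $(j,l)$ will allow a force applied on the $j$-th interval to be detected on the $l$-th interval, which comes later in time.

**LEMMA 4.2.** *For $j\ge1$ there exist disjoint intervals $I_j=[t_j,t_j+\eta_j]\subseteq(0,r)$, with $t_j\downarrow0$ and $\sum_j\sqrt{\eta_j}<\infty$, compact sets $E_j\subseteq\operatorname{int}I_j$ of positive measure, and orthonormal sequences $(e^j_n)_{n\ge1}$ in $H$. For $j\ge2$ there exist unit vectors $v^j_n\in X$ and functions $\kappa_j\in L^1(T)$. These can be chosen so that:*

(i) *for $j\ge2$, as $n\to\infty$,*

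$$(k(\cdot)e^j_n,v^j_n)\to\kappa_j\ \text{ weakly in }L^1(T),\qquad\sup_{m>n}\|(k(\cdot)e^j_m,v^j_n)\|_1\to0;$$

(ii) *if $(j,l)$ is a link and $g\in L^1_+$ is nonzero and vanishes outside $I_j$, then*

$$\operatorname{mes}\{t\in E_l:(\kappa_j*g)(t)=0\}\le\tfrac15\operatorname{mes}E_l.$$

*Proof.* Let $0<\delta\le r$. Since $H(K)$ fails, $K(s):H\to X^*$ is noncompact for some $s\in(0,\delta)$. Its restrictions to the closed subspaces of finite codimension then have norms bounded away from zero. So there are an orthonormal sequence $(e_n)$ and unit vectors $v_n\in X$ with $\inf_n(K(s)e_n,v_n)>0$.

The functions $(k(\cdot)e_m,v_n)$ are dominated by $\beta\|k(\cdot)\|_{\mathcal L(H)}$. For fixed $n$ they tend to zero pointwise as $m\to\infty$, hence in $L^1$. By this and the Dunford-Pettis theorem, a subsequence satisfies (i), with a limit $\kappa$ for which $\int_0^s\kappa>0$. Thus $\kappa\ge d$ on a set $P\subseteq(0,\delta)$ of positive measure, for some $d>0$.

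Let $j$ be odd. Apply this construction with $\delta=4^{-j}r$, and give the resulting objects the index $j+2$. The function $s\mapsto\operatorname{mes}(P_{j+2}\cap(P_{j+2}-s))$ is continuous and positive at $0$, so it is positive on some interval $[0,\delta']$ with $0<\delta'\le\delta$. Apply the construction with $\delta'$, and give the resulting objects the index $j+1$. For $(e^1_n)$ take any orthonormal sequence.

Still for odd $j$, choose points of density

$$\tau_j\in P_{j+1},\qquad\tau_{j+1}\in P_{j+2}\cap(P_{j+2}-\tau_j)$$

of the indicated sets. Put $t_0=r$ and $t_l=\sum_{i\ge l}\tau_i$ for $l\ge1$. Then $t_1<r$ and $t_l=O(4^{-l})$. By construction, for every link $(j,l)$ the point $t_l$ is a point of density of $t_j+P_j$.

Extend the $\kappa_j$ by zero to $\mathbb R$. We choose $\eta_1,E_1,\eta_2,E_2,\dots$ in this order. Take $\eta_j>0$ so small that $t_j+\eta_j<t_{j-1}$ and

$$\sup_{0\le s\le\eta_j}\|\kappa_j(\cdot-s)-\kappa_j\|_{L^1(\mathbb R)}\le\tfrac15d_j\operatorname{mes}E_l\quad\text{for every link }(j,l).$$

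The sets $E_l$ occurring here have already been chosen, since $l<j$. Then take a compact set $E_j\subseteq\operatorname{int}I_j$ of positive measure which lies in $t_i+P_i$ for every link $(i,j)$. This is possible because there are at most two such sets, and $t_j$ is a point of density of each. Since $\eta_j<t_{j-1}$, we have $\sum_j\sqrt{\eta_j}<\infty$.

For $g$ as in (ii) we now have

$$\big\|\kappa_j*g-\|g\|_1\kappa_j(\cdot-t_j)\big\|_1\le\tfrac15d_j\|g\|_1\operatorname{mes}E_l.$$

Since $\kappa_j(\cdot-t_j)\ge d_j$ on $E_l$, assertion (ii) follows. Q.E.D.

Set $e_n(t)=e^j_n$ for $t\in I_j$, and $e_n(t)=0$ outside these intervals. Let $\mathcal B$ be the set of sequences $w=(w_n)_{n\ge1}$ of nonnegative measurable functions on $T$ with $\sum_nw_n\le1$. Put

$$y_w=\Gamma\Big(\sum_nw_n(\cdot)e_n(\cdot)\Big).$$

Let $\mathcal B_0$ consist of those $w\in\mathcal B$ whose odd coordinates vanish. For $w\in\mathcal B_0$ and even $n$, let $w^{(n)}\in\mathcal B$ be obtained by exchanging the coordinates $n$ and $n+1$. For even $n$ define

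$$Q=\{y_w(t):w\in\mathcal B_0,\ t\in T\},\qquad Q_n=\{y_w(t):w\in\mathcal B_0,\ w_n=0,\ t\in T\},$$

$$\rho_n(x)=d(x,Q_n)-d(x,Q)\qquad(x\in H),$$

where the distances are taken in $H$. Each $\rho_n$ is nonnegative and $2$-Lipschitz. Deleting the coordinate $w_n$ and using (3.2), we get

$$\rho_n(y_w(t))=d(y_w(t),Q_n)\le\Lambda\|w_n\|_1\qquad(w\in\mathcal B_0,\ t\in T).\tag{4.2}$$

Since $\sum_n\|w_n\|_1\le r$, this implies $\limsup_nd(x,Q_n)\le|x-y|$ for every $y\in Q$. Hence

$$\rho_n(x)\to0\quad\text{for every }x\in H.\tag{4.3}$$

We need a lower bound to complement (4.2). The conclusions of lemma 4.2 persist if we pass to a subsequence in $n$, the same for all $j$, and renumber. The objects just defined are then understood to be formed from the new sequence.

**LEMMA 4.3.** *After passing to such a subsequence, there are numbers $\varepsilon_n\to0$ such that*

$$|y_w(t)-y_{w^{(n)}}(t)|\le2\rho_n(y_w(t))+\varepsilon_n$$

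*for all $w\in\mathcal B_0$, $t\in T$ and even $n$.*

*Proof.* Lemma 3.1(b) with $\mu\equiv\Lambda$, together with (3.3), gives a nondecreasing function $\omega_1$ with $\omega_1(0+)=0$ and

$$\|\Gamma(h)-\Gamma(g)\|_\infty\le\omega_1(\|1*(h-g)\|_\infty)\qquad(|h|,|g|\le1).\tag{4.4}$$

Let $\Omega_N$ be the set of $N$-tuples of nonnegative measurable functions with sum at most $1$. It is compact and metrizable in the weak topology of $L^2(T)^N$. For $\mathbf m=(m_1<\dots<m_N)$ define on $\Omega_N^2\times T^2$ the function

$$\Psi_{\mathbf m}(w,w',t,s)=\Big|\Gamma\Big(\sum_{i=1}^Nw_ie_{m_i}\Big)(t)-\Gamma\Big(\sum_{i=1}^Nw_i'e_{m_i}\Big)(s)\Big|.$$

For a scalar function $g$ with $|g|\le1$ we have

$$\|1*(ge_n)\|_\infty\le\sum_j\sup_t\Big|\int_{I_j\cap[0,t]}g\Big|.$$

The right side is independent of $n$ and tends to zero when $g\to0$ weakly. Together with (4.4) and lemma 3.1(a), this shows that for fixed $N$ the functions $\Psi_{\mathbf m}$ are uniformly bounded and equicontinuous. By the Arzelà-Ascoli theorem they form a totally bounded set in the supremum norm.

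We choose the subsequence $(\nu_n)$ recursively, starting from $M_0=\mathbb N$. Suppose that $\nu_1<\dots<\nu_{n-1}$ and an infinite set $M_{n-1}$ of larger integers have been chosen. Divide the functions $\Psi_{\mathbf m}$ with $N=2n-1$ into finitely many classes of diameter at most $1/n$. By Ramsey's theorem there is an infinite set $M\subseteq M_{n-1}$ such that all tuples consisting of $\nu_1,\dots,\nu_{n-1}$ followed by $n$ elements of $M$ give the same class. Put $\nu_n=\min M$ and $M_n=M\setminus\{\nu_n\}$. After renumbering, we have

$$\sup|\Psi_{\mathbf m}-\Psi_{\mathbf m'}|\le1/n\tag{4.5}$$

for any two increasing $(2n-1)$-tuples which begin with $1,\dots,n-1$.

Now let $n$ be even and let $w,w'\in\mathcal B_0$ with $w_n'=0$. At most $n-1$ indices $m$ satisfy $\|w_m+w_m'\|_1>2r/n$. Choose even indices $m_2<\dots<m_n$, greater than $n$, which include all such indices greater than $n$. In each of $w,w^{(n)},w'$, delete the even coordinates greater than $n$ other than $m_2,\dots,m_n$. By orthonormality, the deleted part $g$ of each of the three forces satisfies

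$$\Big|\int_{I_j\cap[0,t]}g\Big|^2\le\frac{2r}n\,\eta_j.$$

By (4.4), each of the three trajectories changes by at most

$$\varepsilon_n'=\omega_1\Big(\sqrt{2r/n}\,\sum_j\sqrt{\eta_j}\Big).$$

Apply (4.5) to the tuples

$$(1,\dots,n-1,\,n,\,m_2,\dots,m_n)\quad\text{and}\quad(1,\dots,n-1,\,n+1,\,m_2,\dots,m_n).$$

Passing from the first to the second changes the truncation of $w$ into that of $w^{(n)}$. It leaves the force associated with the truncation of $w'$ unchanged, because $w_n'=0$. Therefore

$$|y_{w^{(n)}}(t)-y_{w'}(s)|\le|y_w(t)-y_{w'}(s)|+\varepsilon_n,\qquad\varepsilon_n=\frac1n+4\varepsilon_n'.$$

Use the triangle inequality and take the infimum over $w'$ and $s$. Q.E.D.

From now on this subsequence is fixed.

**LEMMA 4.4.** *For every link $(j,l)$ and every $\alpha>0$ there are $\psi>0$ and $\bar n$ with the following property. Let $w\in\mathcal B_0$, let $n\ge\bar n$ be even, and suppose that $w_n$ vanishes outside $I_j$ and $\|w_n\|_1\ge\alpha$. Then*

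$$\operatorname{mes}\{t\in E_l:\rho_n(y_w(t))\ge\psi\}\ge\tfrac34\operatorname{mes}E_l.$$

*Proof.* Suppose not. Then there are even $n_i\to\infty$ and $w^i\in\mathcal B_0$ such that $g_i=w^i_{n_i}$ vanishes outside $I_j$, $\|g_i\|_1\ge\alpha$, and $\rho_{n_i}(y_{w^i}(t))<1/i$ on a set $Z_i\subseteq E_l$ of measure greater than $\frac14\operatorname{mes}E_l$.

Let $z_i=y_{w^i}-y_{(w^i)^{(n_i)}}$. By lemma 3.1(a) we may assume that $|z_i(\cdot)|\to\zeta$ uniformly. We may also assume that $g_i\to g$ weakly in $L^2$. Then $0\le g\le1_{I_j}$ and $\|g\|_1\ge\alpha$. Lemma 4.3 gives $|z_i|\le2/i+\varepsilon_{n_i}$ on $Z_i$. So $\zeta=0$ on $\limsup_iZ_i$, a subset of $E_l$ of measure at least $\frac14\operatorname{mes}E_l$.

Pair the difference of the right-hand sides of the two equations with $v^j_{n_i}$. The result is $\phi_i=\kappa^i*g_i$, where

$$\kappa^i=\big(k(\cdot)(e^j_{n_i}-e^j_{n_i+1}),\,v^j_{n_i}\big).$$

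By lemma 4.2(i), $\kappa^i\to\kappa_j$ weakly in $L^1$. Since $|\kappa^i|\le2\beta\|k(\cdot)\|_{\mathcal L(H)}$, the primitives converge uniformly. Consequently $1*\phi_i=(1*\kappa^i)*g_i\to1*(\kappa_j*g)$ pointwise. The $\phi_i$ are bounded in $L^\infty$, so $\phi_i\to\kappa_j*g$ weakly in $L^1$. Lemma 4.1 shows that $\kappa_j*g=0$ a.e. on $\{\zeta=0\}$. This contradicts lemma 4.2(ii). Q.E.D.

*Proof of theorem 4.1.* We first fix constants. Note that $\Lambda>0$, since $H(K)$ fails. For $l\ge1$ choose a continuous function $\theta_l:T\to[0,1/l]$ which vanishes outside $I_l$ and equals $1/l$ on $E_l$. Put $\lambda_l=(\operatorname{mes}E_l)/l$.

Let $j$ be odd. For $\alpha>0$, let $\psi_j(\alpha)$ and $\bar n_j(\alpha)$ be constants for which lemma 4.4 holds for all three links (4.1). Define

$$\delta_j=\tfrac12\psi_j(\lambda_{j+2}/8),\qquad\gamma_j=\tfrac12\psi_j(\delta_j/\Lambda),$$

$$\alpha_{j,0}=\frac{3\lambda_{j+1}\delta_j}{4(1+\Lambda r)},\qquad\alpha_{j,s+1}=\min\Big\{\frac{\alpha_{j,s}}2,\ \frac{\psi_j(\alpha_{j,s})}\Lambda\Big\}\quad(s=0,1,\dots).$$

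Let $G_j:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\gamma_j]$ and to $1$ on $[2\gamma_j,\infty)$. Define a nonincreasing function $\ell_j:[0,\infty)\to[0,\infty]$ by

$$\ell_j(0)=\infty,\qquad\ell_j(\Lambda\alpha_{j,s})=s,\qquad\ell_j=0\text{ on }[\Lambda\alpha_{j,0},\infty),$$

with affine interpolation between consecutive points $\Lambda\alpha_{j,s}$. For each integer $i\ge0$ the function $(i-\ell_j(\cdot))^+$ is continuous on $[0,\infty)$.

Choose pairwise distinct even positive integers $n(l,i)$, for $l\ge1$ and $i\ge0$, so large that for odd $j$

$$n(j+2,i)\ge\max\{\bar n_j(\lambda_{j+2}/8),\ \bar n_j(\delta_j/\Lambda)\},\qquad n(j+1,i)\ge\max_{0\le s\le i}\bar n_j(\alpha_{j,s}).\tag{4.6}$$

Write $\rho_{l,i}=\rho_{n(l,i)}$.

*Definition of $f$.* For odd $j$ and $x\in H$ put

$$\pi_{j+1,i}(x)=\frac{(\rho_{j+2,i}(x)-\delta_j)^+}{1+\sum_{m\ge0}(\rho_{j+2,m}(x)-\delta_j)^+},$$

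$$N_j(x)=\sup_{i\ge0}\ G_j(\rho_{j+2,i}(x))\,\big(i-\ell_j(\rho_{j+1,i}(x))\big)^+,$$

$$\pi_{j,i}(x)=\big(1-|N_j(x)+4-i|\big)^+.$$

By (4.3) and the common Lipschitz bound, every point of $H$ has a neighborhood on which $\rho_{j+2,i}<\min\{\delta_j,\gamma_j\}$ for all but finitely many $i$. So the sum and the supremum above locally involve only finitely many nonzero terms, and all these functions are finite and continuous. For every $l$, the family $(\pi_{l,i})_i$ is locally finite and has sum at most $1$. For odd $l$ the sum equals $1$. Set

$$f(t,x)=\sum_{l\ge1}\theta_l(t)\sum_{i\ge0}\pi_{l,i}(x)\,e^l_{n(l,i)}.$$

We have $|f|\le1/l$ on $I_l\times H$, and $f=0$ outside these sets. The intervals accumulate only at $0$. Hence $f$ is continuous on $T\times H$ and $|f|\le1$.

*Nonexistence.* Suppose that $x$ is a solution on $[0,t_*]$. Put $w_{n(l,i)}(t)=\theta_l(t)\pi_{l,i}(x(t))$ for $t\le t_*$, and let $w_n(t)=0$ in all other cases. Then $w\in\mathcal B_0$, the coordinate $w_{n(l,i)}$ vanishes outside $I_l$, and $x=y_w$ on $[0,t_*]$. Write $\sigma_{l,i}=\|w_{n(l,i)}\|_1$. By (4.2),

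$$\rho_{l,i}(x(t))\le\Lambda\sigma_{l,i}\quad(t\le t_*),\qquad\sum_i\sigma_{l,i}\le r.\tag{4.7}$$

Since $x([0,t_*])$ is compact in $H$, for each $l$ only finitely many $\sigma_{l,i}$ are nonzero. So for odd $j$,

$$N_j^*=\max_{i\ge0}\big(i-\ell_j(\Lambda\sigma_{j+1,i})\big)^+$$

is a finite nonnegative number. We prove three claims for every odd $j$ with $I_j\subseteq[0,t_*]$. Each use of lemma 4.4 is justified by (4.6), and fractions of a set refer to its measure.

**Claim 1.** *If $\sigma_{j+2,i}\ge\lambda_{j+2}/8$, then $N_j^*\ge i$.*

Lemma 4.4 for the link $(j+2,j+1)$ gives $\rho_{j+2,i}(x(t))\ge2\delta_j$ on at least three quarters of $E_{j+1}$. By (4.7), at these times $\pi_{j+1,i}(x(t))\ge\delta_j/(1+\Lambda r)$. Thus $\sigma_{j+1,i}\ge\alpha_{j,0}$, and so $\ell_j(\Lambda\sigma_{j+1,i})=0$. The claim follows.

**Claim 2.** *On at least half of $E_j$ we have $N_j^*-2\le N_j(x(t))\le N_j^*$.*

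The upper bound holds for all $t\le t_*$, by (4.7) and the monotonicity of $\ell_j$. For the lower bound we may suppose that $N_j^*>0$. Let $i$ attain the maximum defining $N_j^*$. Then $\sigma_{j+1,i}>0$, so $\rho_{j+2,i}(x(t))>\delta_j$ at some time. By (4.7), $\sigma_{j+2,i}\ge\delta_j/\Lambda$. Lemma 4.4 for the link $(j+2,j)$ now gives

$$G_j(\rho_{j+2,i}(x(t)))=1\tag{4.8}$$

on at least three quarters of $E_j$.

Let $s$ be the least integer with $s\ge\ell_j(\Lambda\sigma_{j+1,i})$. Then $0\le s\le i$ and $\sigma_{j+1,i}\ge\alpha_{j,s}$. Lemma 4.4 for the link $(j+1,j)$ gives $\rho_{j+1,i}(x(t))\ge\psi_j(\alpha_{j,s})\ge\Lambda\alpha_{j,s+1}$ on at least three quarters of $E_j$. At these times

$$\ell_j(\rho_{j+1,i}(x(t)))\le s+1\le\ell_j(\Lambda\sigma_{j+1,i})+2.\tag{4.9}$$

Both (4.8) and (4.9) hold on at least half of $E_j$, and there $N_j(x(t))\ge N_j^*-2$.

**Claim 3.** *There is an integer $i>N_j^*+1$ with $\sigma_{j,i}\ge\lambda_j/8$.*

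On the set given by claim 2, the numbers $\pi_{j,i}(x(t))$ have sum $1$, and they vanish unless $N_j^*+1<i<N_j^*+5$. There are at most four such integers $i$, and the corresponding $\sigma_{j,i}$ have sum at least $\lambda_j/2$. This proves the claim.

Apply claim 3 with $j+2$ in place of $j$, and then claim 1. We obtain

$$N_j^*>N_{j+2}^*+1$$

for all sufficiently large odd $j$. No sequence of finite nonnegative numbers has this property. Q.E.D.

Combining this with section 3, we obtain the criterion.

**THEOREM 4.2.** *If hypotheses $H(A)_1$ and $H(k)$ hold and $x_0\in H$, then the following are equivalent:*

(a) *$H(K)$ holds;*

(b) *$(*)$ has a solution on $T$ for every $F$ satisfying $H(F)$;*

(c) *$(*)$ has a solution on $T$ for every $F$ satisfying $H(F)_1$;*

(d) *for every bounded continuous $f:T\times H\to H$, problem $(*)$ with $F=\{f\}$ has a solution on some interval $[0,t_*]$, $t_*>0$.*

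*Proof.* By theorems 3.1 and 3.3, (a) implies (b) and (c). Each of these implies (d), because $\{f\}$ satisfies both $H(F)$ and $H(F)_1$. By theorem 4.1, (d) implies (a). Q.E.D.

*Remarks.* (1) The map $f$ of theorem 4.1 is bounded. So the equivalence also holds for the narrower classes of perturbations used in [11].

(2) Let $k(t)=\kappa(t)B$, where $B\in\mathcal L(H)$ and $\kappa\in L^1(T)$ does not vanish a.e. on any neighborhood of $0$. Then $H(K)$ says that $B:H\to X^*$ is compact. For $B=I$ this means that $X\hookrightarrow H$ is compact. Thus, under $H(A)_1$, the compact embedding assumed in [11] is necessary for such scalar kernels. For operator valued kernels it is not, as the examples show.

## 5. Examples

**(a) Diffusion in one variable and transport in the other.** Let $\mathbb S=\mathbb R/2\pi\mathbb Z$, $Z=\mathbb S\times(0,1)$ and $\nu\in\mathbb R$. Consider

$$\left\{\begin{array}{l}\partial_tx-\partial_{z_2}\big(|\partial_{z_2}x|^{p-2}\partial_{z_2}x\big)=\displaystyle\int_0^th(s,z_1-\nu(t-s),z_2)\,ds,\\[1mm] h(t,\cdot)\in F(t,x(t,\cdot)),\qquad x|_{z_2\in\{0,1\}}=0,\qquad x(0,\cdot)=x_0\in L^2(Z).\end{array}\right.\tag{5.1}$$

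Take $H=L^2(Z)$ and $X=L^p(\mathbb S,W^{1,p}_0(0,1))$, with norm $\|\partial_{z_2}x\|_{L^p(Z)}$. The operator satisfies $H(A)$, is uniformly monotone, and is uniformly continuous on bounded sets. So $H(A)_1$ holds. The kernel $(k(t)e)(z)=e(z_1-\nu t,z_2)$ satisfies $H(k)$.

An admissible perturbation is, for instance,

$$F(t,x)=\{h\in H:\varphi_1(t,z,x(z))\le h(z)\le\varphi_2(t,z,x(z))\text{ a.e.}\},$$

where $\varphi_1\le\varphi_2$ are Carathéodory functions with $|\varphi_i(t,z,\xi)|\le C(1+|\xi|)$. No Lipschitz condition is needed.

**THEOREM 5.1.** *Problem (5.1) is solvable for every $F$ satisfying $H(F)$ or $H(F)_1$ if and only if $\nu\ne0$. In that case, under $H(F)$ its solution set is compact in $C(T,L^2(Z))$.*

*Proof.* Let $\nu\neq0$, and expand in the functions $e^{inz_1}\sin(\pi mz_2)$, $n\in\mathbb Z$, $m\ge1$. The operator $K(t)$ multiplies the $(n,m)$ coefficient by $\int_0^te^{-in\nu s}ds$, whose modulus is at most $C/(1+|n|)$. The space $Y=L^2(\mathbb S,H^{-1}(0,1))$ embeds continuously in $X^*$, and its norm gives this coefficient the weight $1/(\pi m)$. So $K(t):H\to Y$ is diagonal, with entries tending to zero as $|n|+m\to\infty$. It is therefore compact for every $t$, and theorems 3.1–3.3 apply.

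If $\nu=0$, then $k=I$. The functions $\cos(nz_1)\sin(\pi z_2)$ show that $X\hookrightarrow H$ is not compact, so theorem 4.1 applies. Q.E.D.

Here the embedding is not compact, and neither is $k(t):H\to X^*$, since $k(t)$ is unitary on $H$. For $t>0$ the operator $K(t):H\to H$ is not compact either, since it multiplies functions of $z_2$ alone by $t$. The compactness in $H(K)$ comes from the diffusion and the memory together.

**(b) A singular kernel on the whole space.** Let $0\le\alpha<1$ and $m\in L^\infty(\mathbb R^N)$. Let $\mathbf a(t,z,\xi)\in\mathbb R^N$ be measurable in $(t,z)$, with $\mathbf a(t,z,0)=0$. Assume that it is Lipschitz and strongly monotone in $\xi\in\mathbb R^N$, uniformly in $(t,z)$. Consider

$$\left\{\begin{array}{l}\partial_tx-\operatorname{div}\mathbf a(t,z,\nabla x)+x=m(z)\displaystyle\int_0^t(t-s)^{-\alpha}h(s,z)\,ds,\\[1mm] h(t,\cdot)\in F(t,x(t,\cdot)),\qquad x(0,\cdot)=x_0\in L^2(\mathbb R^N).\end{array}\right.\tag{5.2}$$

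With $p=2$, $X=H^1(\mathbb R^N)$ and $H=L^2(\mathbb R^N)$, hypotheses $H(A)_1$ and $H(k)$ hold.

**THEOREM 5.2.** *Problem (5.2) is solvable for every $F$ satisfying $H(F)$ or $H(F)_1$ if and only if*

$$\lim_{|y|\to\infty}\int_{|z-y|<1}m(z)^2\,dz=0.\tag{5.3}$$

*Proof.* By theorem 4.2, remark (2) after it, and duality, we must show that (5.3) is equivalent to compactness of multiplication by $m$ from $H^1$ into $L^2$.

Suppose that this operator is compact. Take a test function equal to $1$ on the unit ball. Its translates by $y$ tend weakly to zero in $H^1$ as $|y|\to\infty$, and (5.3) follows.

Conversely, assume (5.3) and fix a finite $s>\max\{2,N\}$. On each unit lattice cube $D$, the Hölder and Sobolev inequalities give

$$\|mx\|_{L^2(D)}\le C\|m\|_{L^s(D)}\|x\|_{H^1(D)}.$$

Since $m$ is bounded, (5.3) implies that $\|m\|_{L^s(D)}\to0$ as $D$ goes to infinity. Squaring and summing over the cubes, we see that multiplication by $m$ is the norm limit of the multiplications by $m1_{[-R,R]^N}$ as $R\to\infty$. These are compact by Rellich's theorem. Q.E.D.
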